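# A Short Proof of the Regret Bound for Every Call is Precious

Claude

*Autonomous unpublished manuscript*

## Abstract

Every Call is Precious (ECP), due to Fourati, Kharrat, Aggarwal and Alouini, maximizes a Lipschitz function by screening uniform proposals with a slope that grows over time. Its main guarantee is a regret bound of order $n^{-1/d}$, whose constant depends on the time at which the slope reaches the Lipschitz constant. We prove this bound in a few lines, with the same constant, for every budget and every confidence level. The proof follows the proposals, which are independent, in place of the evaluated points, which are not. It needs no consistent functions, no induction and no imported bound for random search, and it allows the hitting time to be random. We also examine runs that end before the hitting time, where the statement requires a convention.

## 1 Introduction

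Global optimization of an expensive black-box function depends on deciding which points are worth evaluating. For a Lipschitz function, past evaluations give upper bounds on the unseen values, so some candidates can be discarded for free. ECP (Fourati et al., 2025a) applies this test without knowing the Lipschitz constant $k$. It substitutes a slope that increases geometrically and reaches $k$ at some round $i^\star$.

The main theorem of that paper, its Theorem 3, bounds the regret after $n$ evaluations in terms of $i^\star$. The original proof studies the law of the evaluated points, each of which is drawn from a region that depends on the whole past. This law is not needed. Once the slope is at least $k$, a rejected proposal is worse than a point already evaluated. The output is therefore at least as good as *every proposal* made from then on, and those proposals are independent and uniform.

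The contributions are as follows.

(1) We give a self-contained proof of the regret bound (Theorem 1) from two elementary lemmas and one product of probabilities.

(2) From the same lemmas we obtain the explicit finite-budget rate and the no-regret property (Corollary 1).

(3) We account for the randomness of $i^\star$, which the original proof treats as a constant. We read $i^\star$ from the run itself. If it is instead defined by continuing the run beyond its budget, the bound still holds when $i^\star$ is constant or the failure probability $\delta$ is at most $1/e$. It can be false otherwise (Proposition 1).

## 2 Related Works

The acceptance test comes from the LIPO algorithm of Malherbe and Vayatis (2017), who assume that $k$ is known. They identify the accepted points with the possible maximizers of functions consistent with the data. They then show that LIPO stochastically dominates Pure Random Search (PRS), and deduce its regret bound.

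Fourati et al. (2025a) adapt this route to ECP. They cite the characterization of possible maximizers, compare acceptance regions for different slopes, prove stochastic domination by induction on $n$, and cite the PRS bound. Later, Fourati et al. (2025b) obtained the same regret bound, at slightly lower confidence, for the faster variant ECPv2.

The closest idea to ours is in Ahmed et al. (2020, Appendix A). They observe that pruning with a valid Lipschitz constant cannot remove a near-optimal point unless one has already been found. They use this to compare a growing estimate with random guessing, in terms of the expected number of iterations. Lemma 1 is a pathwise form of their observation. What we add is the count that gives the exact high-probability bound for ECP, with a random hitting time inside it.

The other ingredients are classical. Shrinking a convex domain toward a maximizer, as in Lemma 2, goes back at least to Zabinsky and Smith (1992). Drawing random inputs in advance and reading them from separate lists is standard in bandit theory (Lattimore and Szepesvári, 2020). Serré et al. (2024) describe the rejected set as a union of balls. None of our proofs relies on a cited result.

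## 3 Problem Statement

Let $\mathcal X\subset\mathbb R^d$ be compact and convex, with non-empty interior and diameter $D$. Let $f:\mathcal X\to\mathbb R$ belong to $\mathrm{Lip}(k)$, that is,
$$|f(x)-f(x')|\le k\|x-x'\|_2\qquad\text{for all }x,x'\in\mathcal X .$$
We assume $k>0$, which is automatic when $f$ is non-constant. Fix a maximizer $x^\star$. The regret after evaluating $x_1,\dots,x_n$ is
$$\mathcal R(n)=f(x^\star)-\max_{i\le n}f(x_i).$$
It is convenient to normalize by setting
$$g(x)=\left(\frac{f(x^\star)-f(x)}{kD}\right)^{d}\in[0,1],\qquad G=\min_{i\le n}g(x_i)=\left(\frac{\mathcal R(n)}{kD}\right)^{d}.$$

## 4 Every Call is Precious (ECP)

The inputs are a budget $n\ge1$, an initial slope $\varepsilon_1>0$, a growth factor $\tau=\tau_{n,d}>1$ and a threshold $C>1$. In round $t$, a proposal $z$ tested with slope $\varepsilon$ is accepted when
$$\min_{i\le t}\big(f(x_i)+\varepsilon\|z-x_i\|_2\big)\ \ge\ \max_{i\le t}f(x_i).\tag{1}$$

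**Algorithm 1** (ECP; Fourati et al., 2025a)

1. Draw $x_1$ uniformly from $\mathcal X$ and evaluate it. Set $\varepsilon\leftarrow\varepsilon_1$ and $h'\leftarrow1$.
2. For each round $t=1,\dots,n-1$, set $h\leftarrow0$ and repeat the following until a proposal is accepted.
   - *Growth.* Set $h\leftarrow h+1$. If $h-h'>C$, set $\varepsilon\leftarrow\tau\varepsilon$ and $h\leftarrow0$.
   - *Test.* Draw a fresh uniform $z\in\mathcal X$. If (1) holds, evaluate $x_{t+1}=z$, record $\varepsilon_t=\varepsilon$, and set $\varepsilon\leftarrow\tau\varepsilon$ and $h'\leftarrow h$.
3. Return the best evaluated point.

The growth step does not look at $z$, so we have written it before the draw. Round 1 accepts its first proposal, with slope $\varepsilon_1$.

Every round ends almost surely. Indeed, continued rejection sends $\varepsilon$ to infinity. The rejected set lies in $t$ balls of radius $kD/\varepsilon$, so eventually each proposal is accepted with probability at least $1/2$.

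## 5 Theoretical Analysis

We state one fact about the test and one about uniform points, and then turn to the regret. The proofs are in Appendix A.

### 5.1 Proposal Analysis

**Lemma 1** (Rejections Lose Nothing). *Every proposal $z$ tested with a slope $\varepsilon\ge k$ satisfies $G\le g(z)$, whether or not it is accepted.*

**Lemma 2** (One Uniform Point). *If $z$ is uniform on $\mathcal X$, then $\mathbb P(g(z)>u)\le e^{-u}$ for all $u\ge0$.*

Each proposal made with a large enough slope thus contributes one exponential factor to the tail of $G$. It remains to count these proposals.

### 5.2 Regret Analysis

**Definition 1** (Hitting Time). *Let $i^\star=\min\{t:\varepsilon_t\ge k\}$, where $t$ ranges over the rounds of the run and $\min\emptyset=\infty$.*

The hitting time is random, because rejections trigger growth.

**Theorem 1** (Regret Upper Bound). *Let $\varepsilon_1>0$, $\tau_{n,d}>1$, $C>1$ and $f\in\mathrm{Lip}(k)$. For every $n\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
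$$\mathcal R(n)\ \le\ D\cdot(i^\star)^{1/d}\cdot k\cdot\left(\frac{\ln(1/\delta)}{n}\right)^{1/d}.\tag{2}$$
*The conclusion also holds when the value $i^\star=\infty$ is replaced by any finite value at least $n$, provided that the resulting $i^\star$ is non-random or that $\delta\le1/e$.*

The two lemmas also give a bound in terms of the inputs alone, with the constant of Fourati et al. (2025a).

**Corollary 1** (Explicit Rate and No-Regret). *Let $m=\max\{\lceil\log_{\tau_{n,d}}(k/\varepsilon_1)\rceil,1\}$. For every $n\ge1$ and $\delta\in(0,1)$, inequality (2) with $m$ in place of $i^\star$ holds with probability at least $1-\delta$. In particular, $\mathcal R(n)\to0$ in probability if $\inf_n\tau_{n,d}>1$.*

The last condition holds for any fixed growth factor. It also holds for the choice $\tau_{n,d}=\max\{1+1/(nd),\,1.001\}$ used in the original paper. The order $n^{-1/d}$ is minimax optimal (Bull, 2011; Malherbe and Vayatis, 2017).

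## 6 Discussion

A run may exhaust its budget before any proposal is tested with slope $k$ or more. Definition 1 then gives $i^\star=\infty$. One could instead obtain a finite $i^\star\ge n$ by letting the algorithm continue. The original proof regards this case as trivial, on the ground that the right side of (2) is at least $kD$. That is correct for $\delta\le1/e$, but not for all $\delta$. The following example shows that the proviso at the end of Theorem 1 cannot simply be deleted.

**Proposition 1** (Hitting Times Beyond the Budget). *Suppose that $i^\star$ is defined by continuing the run past its budget, with the same $\tau$. There is an instance with $d=1$, $k=1$, $n=16$ and $\delta=e^{-1/1000}$ in which (2) fails with probability greater than $\delta$.*

The example is given in Appendix B. It plays no part in the proof of Theorem 1 or Corollary 1.

## 7 Conclusion

The regret bound of ECP follows from comparing its output with its own proposals. After the hitting time, rejection never discards an improvement, and the rest of the analysis concerns independent uniform points.

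## Appendix A: Missing Proofs

### A.1 Proof of Lemma 1

An accepted proposal is one of the $x_i$. If $z$ is rejected in round $t$, the Lipschitz inequality and the failure of (1) give
$$f(z)\le\min_{i\le t}\big(f(x_i)+\varepsilon\|z-x_i\|_2\big)<\max_{i\le t}f(x_i).\qquad\square$$

### A.2 Proof of Lemma 2

For $u\ge1$ the probability is zero. For $u<1$, the set $x^\star+u^{1/d}(\mathcal X-x^\star)$ lies in $\mathcal X$ by convexity and has $u$ times its volume. Its points are within $u^{1/d}D$ of $x^\star$, so $g\le u$ on it. Hence $\mathbb P(g(z)>u)\le1-u\le e^{-u}$. $\square$

### A.3 Proof of Theorem 1

Take two independent lists $w=(w_j)$ and $y=(y_j)$ of i.i.d. uniform points, and set $x_1=w_1$. For each proposal, use the next unused entry of $w$ if the current slope is below $k$, and the next unused entry of $y$ otherwise. The slope is determined before the draw, so this does not change the law of the run. The slope never decreases, so $i^\star$ is a function of $w$ alone.

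Let $u=\ln(1/\delta)/n$. Inequality (2) fails exactly when $G>i^\star u$, which requires $i^\star\le n-1$. In that case $x_{i^\star+1},\dots,x_n$ all come from $y$, so $y_1,\dots,y_{n-i^\star}$ have been tested. By Lemma 1, failure then implies
$$g(x_1)>u\qquad\text{and}\qquad g(y_j)>i^\star u\quad\text{for }j=1,\dots,n-i^\star .$$
Given $w$, Lemma 2 bounds the probability of the second condition by $e^{-i^\star(n-i^\star)u}$. This is at most $e^{-(n-1)u}$, since $1\le i^\star\le n-1$. Therefore
$$\mathbb P(G>i^\star u)\le\mathbb P\big(g(x_1)>u\big)\,e^{-(n-1)u}\le e^{-nu}=\delta .$$

Now replace $\infty$ by finite values at least $n$. If $\delta\le1/e$, the affected runs have $i^\star u\ge1\ge G$, so no new failure occurs. If the new $i^\star$ is non-random, then either $i^\star<n$ and nothing has changed, or $i^\star\ge n$ and $\mathbb P(G>i^\star u)\le\mathbb P(g(x_1)>nu)\le\delta$. $\square$

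### A.4 Proof of Corollary 1

Keep $u=\ln(1/\delta)/n$. If $m\ge n$, then $\mathbb P(G>mu)\le\mathbb P(g(x_1)>nu)\le\delta$.

Suppose $m<n$. Every round $t>m$ starts with slope at least $\varepsilon_1\tau^{m}\ge k$. Consider $x_1$, the first proposal of round 1 (which is $x_2$), and the first proposals of rounds $m+1,\dots,n-1$. These are $n-m+1$ independent uniform points, and $g\ge G$ at each of them, by the definition of $G$ and Lemma 1. Lemma 2 gives
$$\mathbb P(G>mu)\le e^{-m(n-m+1)u}\le e^{-nu}=\delta .$$
If $\inf_n\tau_{n,d}>1$, then $m$ is bounded in $n$, so the regret bound tends to zero for each fixed $\delta$. $\square$

## Appendix B: Proof of Proposition 1

The objective is a narrow peak on an almost flat background. The background keeps ECP away from the peak unless one of the first two points lands on it.

**The instance.** Let $\mathcal X=[-1,1]$, $L=10^{-3}$, $r=3L$ and $S=[-r,r]$. For $k=1$, $n=16$ and $\delta=e^{-L}$, inequality (2) reads $\mathcal R(16)\le i^\star L/8$.

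For a large integer $M$, put $a_j=1-M^{-j}$. Define the *level* of $x$ by $\ell(x)=j$ if $a_j\le|x|<a_{j+1}$ with $3\le j\le15$, and by $\ell(x)=-\lceil M|x|\rceil$ otherwise. Set
$$f(x)=\begin{cases}r-|x|,&x\in S,\\[2pt]-\tau^{\ell(x)-16}\big(|x|+a_{\max\{\ell(x),2\}+1}\big),&x\notin S.\end{cases}$$
Outside $S$, the values lie in $[-2/\tau,0]$. There are finitely many jumps, at locations independent of $\tau$. Remove each by linear interpolation on an adjacent interval of length $2/\tau$ outside $S$. For large $\tau$, the resulting $f$ is 1-Lipschitz with maximum $r$.

Take $C=M^{17}$ and $\varepsilon_1=\tau^{-M-17}$, so that all slopes are integer powers of $\tau$. Below, $o(1)$ refers to letting $\tau\to\infty$ and then $M\to\infty$. We use two features of the algorithm:

- Each $x_i$ excludes the open interval around it of radius $(\max_jf(x_j)-f(x_i))/\varepsilon$.
- At least $C$ proposals are tested at a given slope before the growth step raises it.

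**Case 1: neither $x_1$ nor $x_2$ lies in $S$.** We claim that, outside an event of probability $o(1)$, each round $t=2,\dots,15$ starts in the following state:

- All evaluated points avoid $S$ and the interpolation intervals.
- A unique evaluated point $x$ has the highest level $\ell$, and $\max\{\ell,2\}=t$.
- The slope is at most $\tau^{\ell-16}$.

For $t=2$ this holds because $x_1$ and $x_2$ have distinct negative levels and avoid the interpolation intervals with probability $1-o(1)$.

Assume the state holds at round $t$. The values at all evaluated points other than $x$, including the best value, are $O(\tau^{\ell-17})$. At slopes below $\tau^{\ell-16}$, the point $x$ therefore excludes all of $\mathcal X$. At slope $\tau^{\ell-16}$, its radius is $|x|+a_{t+1}-O(1/\tau)$, and the other radii are $O(1/\tau)$. For large $M$ we have $2r+a_3>1$, so $x$ excludes its own side of the origin entirely.

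Up to a set of length $O(1/\tau)$, the acceptance region is thus the segment $a_{t+1}\le|z|\le1$ on the opposite side. This segment has length at least $M^{-16}$, and $C=M^{17}$. With probability $1-o(1)$, the point $x_{t+1}$ is accepted at this slope, and its law is within $o(1)$ of uniform on the segment in total variation. For $t\le14$, a fraction $1-1/M$ of the segment has level $t+1$. The next round starts with slope $\tau^{\ell-15}\le\tau^{(t+1)-16}$, which proves the claim.

The same description of round 15 gives $\varepsilon_{15}=1/\tau$ and $x_{16}\notin S$. Hence $i^\star=16$ and $\mathcal R(16)\ge3L>2L$. This case contributes $o(1)$ to the probability that (2) holds.

**Case 2: exactly one of $x_1,x_2$ lies in $S$.** This has probability at most $2r$. Outside an event of probability $o(1)$, the point in $S$ has value greater than $2/\tau$. The other point then excludes all of $\mathcal X$ at every slope $\varepsilon\le1/\tau$, so $i^\star=2$.

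Inequality (2) now requires an evaluated point in $T=[-L/4,L/4]$. The probability that $x_1$ or $x_2$ lies in $T$ is at most $L/2$. Each of the 14 later points is accepted at a slope $\varepsilon\ge1$. At such a slope the excluded set has length at most $30(r+2/\tau)<1$, so the point lies in $T$ with conditional probability at most $L/2$. This case contributes at most
$$L/2+2r\cdot14\cdot L/2+o(1)=L/2+42L^2+o(1).$$

**Case 3: both points lie in $S$.** This has probability $r^2=9L^2$.

Altogether, (2) holds with probability at most $L/2+51L^2+o(1)=0.551L+o(1)$. For suitable $M$ and $\tau$, this is less than $1-e^{-L}=1-\delta$. $\square$
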